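# Symbolic Regression with Floating-Point Addition and No Size Limit is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic regression (SR) searches for a mathematical expression that fits a data set. Virgolin and Pissis proved that SR is NP-hard when addition is the only operation and arithmetic is exact. SR software, however, evaluates expressions in floating-point arithmetic. How hard is the same problem there? We show that, in the usual binary formats and with no limit on expression size, it is EXPTIME-complete. On $n$ observations it takes time $2^{\Theta(n)}$, up to polynomial factors, without any complexity assumption. The same holds for every non-empty set of the four arithmetic operations without constants, and for addition and subtraction with arbitrary constants. These lower bounds use data at the ends of the exponent range. For addition without constants, rounding alone makes the problem PSPACE-hard on data in $[-1,1]$.

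## 1 Introduction

In symbolic regression (SR), one is given observations and a set of primitives, such as operations, variables and constants, and looks for a composition of primitives that fits the observations (Koza, 1994). Candidate expressions are scored by running them on a computer, and this changes which expressions fit. For example, take $x_1=2^{53}$ and $x_2=1$ in double precision. Then $(x_1+x_2)+x_2$ returns $2^{53}$, while $x_1+(x_2+x_2)$ returns $2^{53}+2$.

Virgolin and Pissis (2022) proved that SR is NP-hard with the primitives $\{+,x_1,\dots,x_d\}$, and that it stays so when constants are added. In exact arithmetic, their theorem cannot be improved for these primitives. A sum is determined by the number of occurrences of each variable, so deciding whether rational data can be fitted exactly is an integer program, which is in NP (Papadimitriou, 1981). Accordingly, their question of whether SR has an exact polynomial-time algorithm is answered only under the assumption P ≠ NP.

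We determine how far their result can be raised when the same primitives are evaluated in floating-point arithmetic. With no limit on expression size, the problem is EXPTIME-complete (Theorem 1), even with constants (Corollary 1). Thus it provably has no polynomial-time algorithm, and plain enumeration is optimal up to a constant factor in the exponent. The smallest tree that fits the data can have doubly exponential size (Corollary 2). No fixed set of floating-point primitives takes SR beyond EXPTIME.

These results rely on overflow, or on overflow and underflow when only multiplication and division are allowed. We also show that rounding alone makes SR with addition and no constants PSPACE-hard on data in $[-1,1]$ (Theorem 2).

## 2 Background: Existing hardness results

Virgolin and Pissis (2022) reduce from the unbounded subset sum problem, using one observation, or two when constants are allowed. Song et al. (2024) argue NP-hardness for richer expressions through a Steiner arborescence problem. Alcock et al. (2020) study the hardness of reaching a target with arithmetic operations when each input number is used exactly once. All of these works use exact arithmetic.

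Over a finite set of values, exact fitting is the *subpower membership problem* of universal algebra. It always lies in EXPTIME, by a closure algorithm that we use below, and Kozik (2008) constructed an algebra for which it is EXPTIME-complete. For a single commutative and associative operation, it lies in NP (Bulatov et al., 2016). Floating-point addition is commutative but not associative, so neither result determines its complexity.

Our proofs borrow two ideas. Testing a counter by pushing it against a bound is standard for bounded vector addition systems, whose branching version has an EXPTIME-complete reachability problem (Mazowiecki and Pilipczuk, 2019). Deriving pairs of machine states by composition goes back to Cook (1971). Those models have a finite control that says which step may come next. In SR any two expressions may be combined, and most of our work goes into making the unintended combinations fail or be harmless.

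On the floating-point side, Kao and Wang (2000) proved that choosing a summation order to minimize a worst-case error bound is NP-hard. Hwang et al. (2025) showed that, in the standard formats, addition, multiplication and constants together express every function from tuples of finite floats to floats. With those primitives, all consistent data can be fitted.

In summary, the known EXPTIME-complete fitting problems use operations designed for the purpose. We are not aware of an earlier result that gives such a bound for floating-point arithmetic.

## 3 Preliminaries

We first fix the arithmetic.

**Definition 1.** *Floating-point format*

A format has a precision $p\ge2$ and a maximum exponent $E\ge p+2$. Its finite floats are the numbers $k2^e$ with integers $|k|<2^p$ and $2-E-p\le e\le E-p+1$. The set $\mathbb F$ consists of these, $\pm\infty$ and NaN. The largest finite float is $M=(2^p-1)2^{E-p+1}$, and the smallest positive one is $\eta=2^{2-E-p}$. Operations follow IEEE 754, with rounding to nearest and ties to even.

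This covers binary16, bfloat16, binary32, binary64 and binary128. The format is fixed throughout, and hidden constants may depend on it. We write $\oplus$ for floating-point addition when it must be distinguished from exact addition. The sign of zero plays no role in our proofs.

We use the following properties:

- Rounding is monotone, and an exact result of magnitude at least $M+2^{E-p}$ overflows to $\pm\infty$.
- The operations $+,-,\times$ return a non-finite value whenever an operand is non-finite.
- The quotient $0/0$ is NaN, and all four operations propagate NaN. In particular, division is not "protected".

**Definition 2.** *Search space*

Given a primitive set $\mathcal P$ of operations and variables, $\mathcal F$ is the set of all finite expression trees over $\mathcal P$, evaluated in $\mathbb F$. If $\mathcal P$ contains the symbol $\mathfrak R$, then any finite float may also be a leaf.

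**Definition 3.** *Decision version of SR (SR-Dec)*

The input consists of $n$ observations $(\mathbf x_i,y_i)$, each with $d$ features and a label, all finite floats, and a rational $\epsilon\ge0$. The answer is YES if and only if some $f\in\mathcal F$ has finite outputs on all observations and satisfies $\mathcal L(\mathbf y,f(\mathbf x))\le\epsilon$.

We assume that the loss $\mathcal L$ is non-negative, vanishes exactly when its arguments are equal, and can be compared with $\epsilon$ in polynomial time. The mean squared and mean absolute errors qualify. We say that $f$ *fits* the data if its loss is zero. Running times refer to deterministic multitape Turing machines.

Apart from the arithmetic, these are the definitions of Virgolin and Pissis (2022), which do not bound the size of $f$. To place SR-Dec in NP, those authors additionally assume that $f$ can be evaluated in polynomial time. We do not assume this. A polynomial cap on size would put our problem in NP too, but Corollary 2 shows that such a cap can exclude every fitting model.

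## 4 The results

We begin with the main theorem. The choice $\mathcal O=\{+\}$ gives the primitive set of Virgolin and Pissis.

**Theorem 1.** *Fix a format and a non-empty $\mathcal O\subseteq\{+,-,\times,\div\}$, and let $\mathcal P=\mathcal O\cup\{x_1,\dots,x_d\}$. Then SR-Dec is EXPTIME-complete. It can be solved in time $2^{O(n)}$ times a polynomial in the input length. There is a constant $\rho>0$ such that it cannot be solved in time $O(2^{\rho n})$, even when $\epsilon=0$, $d\le16n$, and the data take only three distinct values.*

The proof passes from machines to a game, from the game to sums of vectors, and from those sums to SR.

### From machines to a game

A *flip game* has a finite set $Q$ of states with a distinguished state $\top$, a word length $m$, and a set of clauses.

- A *position* is a pair $(q,w)\in Q\times\{\pm1\}^m$. We write $w^i$ for $w$ with bit $i$ negated.
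- A *move* $\mu=(q',i,\sigma)$ is legal at $w$ if $w_i=\sigma$, and it leads to $(q',w^i)$.
- A *clause* $(q;\mu_1,\mu_2)$ consists of a state $q\ne\top$ and two moves, possibly equal.

The size of the game is $|Q|+m$ plus the number of clauses.

Every position $(\top,w)$ has an empty strategy, of cost $0$. A strategy for any other position $(q,w)$ consists of a clause of $q$ whose moves are both legal at $w$, together with strategies for the two resulting positions. Strategies are finite. If the two sub-strategies cost $c_1$ and $c_2$, the whole costs $2(1+c_1)+2(1+c_2)$.

Let $c(q,w)$ be the least cost of a strategy, or $\infty$ if there is none. A position is *won* if its cost is finite. For $\mu=(q',i,\sigma)$, put $\ell(\mu,w)=1+c(q',w^i)$ if $\mu$ is legal at $w$, and $\ell(\mu,w)=\infty$ otherwise. For $q\ne\top$ we then have

$$c(q,w)=\min_{(q;\mu_1,\mu_2)}\big(2\ell(\mu_1,w)+2\ell(\mu_2,w)\big).\tag{1}$$

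**Lemma 1.** *Let a language be decidable in time $2^{O(N^k)}$ on inputs of length $N$, for an integer $k\ge1$. From an input, one can compute in polynomial time a flip game of size $O(N^k)$ and a position $(q_0,w_0)$, with $q_0\ne\top$, that is won if and only if the input is in the language.*

*Proof.* Chandra, Kozen and Stockmeyer (1981) proved that such a language is accepted by an alternating Turing machine in space $O(N^k)$. By standard normalizations, the machine works on $m=O(N^k)$ binary cells and starts in a non-accepting state. Each universal state has two transitions, possibly equal, for each scanned bit.

The states of the game are the pairs of a machine state and a head position, with all accepting pairs identified with $\top$. Consider a transition that reads $\sigma$ in cell $i$ and continues in the pair $q'$. If it changes the bit, it becomes the move $(q',i,\sigma)$. Otherwise it becomes $(h,i,\sigma)$, where $h$ is a new state whose only clause has both moves equal to $(q',i,-\sigma)$.

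Each existential transition gives a clause with two equal moves. Each universal pair of transitions gives one clause. Strategies then correspond to accepting computation trees. ∎

### From the game to bounded sums

Let $T=\{-1,0,1\}$. A *bounded sum* over $\mathcal G\subseteq T^n$ is a tree of exact vector additions and subtractions, with leaves in $\mathcal G\cup\{\mathbf0\}$, in which every node has its value in $T^n$.

**Lemma 2.** *Given a flip game of size $g$ and a position $(q_0,w_0)$ with $q_0\ne\top$, one can compute in polynomial time a dimension $n=O(g)$, a set $\mathcal G\subseteq T^n$ of at most $16n$ vectors, and a vector $\mathbf y\in T^n$, such that:*

1. *if $(q_0,w_0)$ is won, then $\mathbf y$ is the value of a bounded sum that uses only additions and leaves in $\mathcal G$;*
2. *every bounded sum over $\mathcal G$ with value $\mathbf y$ has at least $c(q_0,w_0)$ operations.*

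*Proof.* Subtraction lets an expression undo its own steps. We therefore first restate the game in terms of distances, which are symmetric.

**Distances.** Start with the vertex set $Q$. For each clause $(q;\mu_1,\mu_2)$, add a path from $q$ to $\top$ with three new interior vertices. Its four edges carry the moves $\mu_1,\mu_2,\mu_1,\mu_2$. We write each edge as a pair $(a,b)$ in the direction from $q$ to $\top$. Let $V$ be the resulting vertex set, so that $|V|\ge2$.

For a word $w$, give an edge that carries $\mu$ the length $\ell(\mu,w)$. Let $D_w$ be the undirected shortest-path distance, possibly infinite. Then

$$D_w(q,\top)=c(q,w),\qquad D_w(a,b)=\ell(\mu,w)\ \text{ for an edge }(a,b)\text{ carrying }\mu.\tag{2}$$

The first identity follows from (1), since the simple paths from $q\ne\top$ to $\top$ are exactly the paths of its clauses. For the second, any other simple path from $a$ to $b$ closes a cycle with the edge. This cycle contains all four edges of the clause, so the path uses the other edge that carries the same move.

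A *rule* $(a,b)\to(a',b')$ with *test* $(i,\sigma)$ turns a triple $(a,b,w)$ with $w_i=\sigma$ into $(a',b',w^i)$. We use two kinds of rule:

- **(R1)** $(\top,\top)\to(\top,\top)$, with every test $(i,\sigma)$;
- **(R2)** $(q',\top)\to(a,b)$ with test $(i,-\sigma)$, for every edge $(a,b)$ carrying a move $(q',i,\sigma)$.

By (2), whenever a rule applies,

$$D_w(a,b)\le D_{w^i}(a',b')\le D_w(a,b)+1.\tag{3}$$

Indeed, both distances are $0$ for (R1). For (R2), they are $c(q',w)$ and $1+c(q',w)$.

**Vectors.** Split the coordinates into three blocks, each of length $1+2|V|+m$. Let $\pi(w)=\prod_i w_i$ be the parity of $w$. For $a\in V$, the block vector $e(a,w)$ consists of:

- a first coordinate, equal to $+1$;
- one *name coordinate* for each element of $V\times\{\pm1\}$, equal to $+1$ at $(a,\pi(w))$ and to $-1$ elsewhere;
- the word $w$.

The first coordinate and the name coordinates form the *header* of a block.

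Throughout, $s,t,z$ denote the three blocks in some order. Let $\langle a,b,w\rangle_{st}$ be the vector with $e(a,w)$ in block $s$, with $-e(b,w)$ in block $t$, and with zeros in block $z$. Then

$$-\langle a,b,w\rangle_{st}=\langle b,a,w\rangle_{ts},\qquad \langle a,b,w\rangle_{st}+\langle b,b',w\rangle_{tz}=\langle a,b',w\rangle_{sz}.\tag{4}$$

A *step* $r$ consists of a rule $(a,b)\to(a',b')$ with test $(i,\sigma)$, an ordered pair of blocks $(s,t)$, and a parity $\pi$. Its *sources* are the vectors $\mathbf u=\langle a,b,w\rangle_{st}$ with $w_i=\sigma$ and $\pi(w)=\pi$. The *target* of such a source is $\langle a',b',w^i\rangle_{st}$.

The target equals $\mathbf u+2\delta_r$, where $\delta_r\in T^n$ does not depend on $w$. The non-zero entries of $\delta_r$ are:

- in block $s$: $-1$ at $(a,\pi)$, $+1$ at $(a',-\pi)$, and $-\sigma$ at bit $i$;
- in block $t$: $+1$ at $(b,\pi)$, $-1$ at $(b',-\pi)$, and $\sigma$ at bit $i$.

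Thus $\mathbf u+\delta_r$ is $\mathbf u$ with these six entries set to zero.

Each step also has a *key* $\kappa_r$, supported on block $z$. Its header is all $+1$, and its last $m$ entries form a word in $\{\pm1\}^m$ that no other step uses. With $C$ clauses, there are $12(2m+4C)$ steps. Appending $O(g)$ unused bits to the game's words therefore ensures that there are enough keys, and it changes no cost.

Let $\mathcal G$ contain the vectors $\delta_r+\kappa_r$ and $\delta_r-\kappa_r$ for every step, and the six vectors $\langle\top,\top,\mathbf1\rangle_{st}$. Put $\mathbf y=\langle q_0,\top,w_0\rangle_{12}$. We have $n=3(1+2|V|+m)=O(g)$. Since $|V|\ge3C$, we also have $|\mathcal G|\le6+48m+96C\le16n$.

**Proof of statement 1.** Call $(a,b,w)$ *derivable* if all six vectors $\langle a,b,w\rangle_{st}$ are values of bounded sums of the required kind. The triple $(\top,\top,\mathbf1)$ is derivable.

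Rules preserve derivability. For a source $\mathbf u$ of $r$, the sum $(\mathbf u+(\delta_r+\kappa_r))+(\delta_r-\kappa_r)$ stays in $T^n$ and equals the target. Hence (R1) makes every $(\top,\top,w)$ derivable. By (4), if $(a,b,w)$ and $(b,b',w)$ are derivable, then so is $(a,b',w)$.

We show by induction on strategies that $(q,\top,w)$ is derivable whenever $(q,w)$ is won. Take the first clause of a strategy. For each of its moves $(q',i,\sigma)$, the triple $(q',\top,w^i)$ is derivable by induction. Rule (R2) then gives $(a,b,w)$ for each of the four edges of the clause. Composing the four triples gives $(q,\top,w)$.

**Proof of statement 2.** Let $\mathcal S$ consist of $\mathbf0$, which has weight $0$, and the following vectors. All signs are chosen independently.

| Type | Vectors | Weight |
|---|---|---|
| A | $\langle a,b,w\rangle_{st}$ | $D_w(a,b)$ |
| B | $\pm\delta_r\pm\kappa_r$ | $0$ |
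| C | $\pm(\mathbf u+\delta_r)\pm\kappa_r$, with $\mathbf u$ a source of $r$ | the weight of $\mathbf u$ |

Every non-zero block of these vectors is either a signed key or has both signs in its header. Type A has a zero block, while types B and C have none and contain exactly one signed key. The key identifies $r$, and the other two blocks then identify the type, the sign and $\mathbf u$. So weights are well defined. Negation preserves both $\mathcal S$ and the weight.

We claim that

$$\mathbf v,\mathbf v'\in\mathcal S,\ \ \mathbf v+\mathbf v'\in T^n\quad\Longrightarrow\quad \mathbf v+\mathbf v'\in\mathcal S,\ \ \operatorname{wt}(\mathbf v+\mathbf v')\le\operatorname{wt}(\mathbf v)+\operatorname{wt}(\mathbf v')+1.\tag{5}$$

The condition $\mathbf v+\mathbf v'\in T^n$ says that the two vectors are opposite wherever both are non-zero. In particular, vectors with equal supports must sum to $\mathbf0$. We may assume that neither vector is zero.

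*Case 1: both vectors have type A.* If they occupy the same blocks, their sum is $\mathbf0$. Otherwise they share one block and are opposite on it. After possibly exchanging them, they are the two summands in (4). The triangle inequality for $D_w$ gives (5).

In the remaining cases, we may suppose that $\mathbf v$ has type B or C for a step $r$, with its key in block $z$. The header of that block is non-zero and constant, so it cannot meet a header that contains both signs. Block $z$ of $\mathbf v'$ is therefore either the opposite key or zero. In the first event, $\mathbf v'$ has type B or C for the same step. In the second, it has type A and occupies blocks $s$ and $t$.

*Case 2: $\mathbf v'$ has type B or C for the same step.* Two vectors of the same type have equal supports and sum to $\mathbf0$. For different types, the keys cancel, and the sum is $\pm\mathbf u$ or $\pm(\mathbf u+2\delta_r)$. This has type A, and (3) bounds its weight by $\operatorname{wt}(\mathbf u)+1$.

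*Case 3: $\mathbf v$ has type B and $\mathbf v'$ has type A.* After possibly negating both, $\mathbf v=\delta_r\pm\kappa_r$. Then $\mathbf v'=-\delta_r$ on the support of $\delta_r$. There are two possibilities.

- Suppose that $\mathbf v'=\langle a_1,b_1,w\rangle_{st}$. The six entries force $a_1=a$, $b_1=b$, $\pi(w)=\pi$ and $w_i=\sigma$. So $\mathbf v'$ is a source of $r$, and the sum has type C and the same weight as $\mathbf v'$.
- Suppose that $\mathbf v'=-\langle a_1,b_1,w\rangle_{st}$. The entries force $a_1=a'$, $b_1=b'$, $\pi(w)=-\pi$ and $w_i=-\sigma$. So $-\mathbf v'=\mathbf u+2\delta_r$ for a source $\mathbf u$, and the sum is $-(\mathbf u+\delta_r)\pm\kappa_r$. By (3), its weight is at most that of $\mathbf v'$.

*Case 4: $\mathbf v$ has type C and $\mathbf v'$ has type A.* After possibly negating both, $\mathbf v=\mathbf u+\delta_r\pm\kappa_r$ with $\mathbf u=\langle a,b,w\rangle_{st}$. Then $-\mathbf v'$ agrees with $\mathbf u$ outside the support of $\delta_r$.

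The first coordinates of the blocks show that $-\mathbf v'=\langle a_1,b_1,w_1\rangle_{st}$. The word coordinates show that $w_1\in\{w,w^i\}$. The name coordinates show that

$$(a_1,\pi(w_1))\in\{(a,\pi),(a',-\pi)\},\qquad (b_1,\pi(w_1))\in\{(b,\pi),(b',-\pi)\}.$$

The parity of $w_1$ decides all three alternatives together. Thus $-\mathbf v'$ is either $\mathbf u$ or $\mathbf u+2\delta_r$, and the sum has type B.

This proves (5), and by negation the same statement for differences. Every allowed leaf lies in $\mathcal S$ and has weight $0$. By induction, the value of a bounded sum with $k$ operations lies in $\mathcal S$ and has weight at most $k$. By (2), the weight of $\mathbf y$ is $c(q_0,w_0)$. ∎

### From bounded sums to SR

*Proof of Theorem 1.* For the upper bound, start with the $d$ feature columns and close this set of vectors under the operations in $\mathcal O$, keeping one expression for each vector. At most $|\mathbb F|^n$ vectors arise. Testing the loss of each gives the stated running time.

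For the lower bound, take $\mathcal G$ and $\mathbf y$ from Lemma 2. Each vector in $\mathcal G$ becomes a feature, each coordinate becomes an observation, and $\mathbf y$ gives the labels. We set $\epsilon=0$ and encode the entries in one of two ways.

*Suppose that $\mathcal O$ contains $+$ or $-$.* Encode $\theta\in T$ by $\theta M$, and append an observation whose features and label are all zero. On $\{-M,0,M\}$, addition and subtraction are exact when the result lies in this set, and they overflow otherwise.

If the position is won, statement 1 of Lemma 2 gives a fitting expression. If $+\notin\mathcal O$, we replace each sum $A+B$ in it by $A-((x_1-x_1)-B)$.

Conversely, suppose that $f$ fits. It contains no division, because a lowest division would compute $0/0$ on the appended observation, and the NaN would reach the root. Without division, every non-finite value gives a non-finite root, so all nodes are finite on all observations. By induction, all their values lie in $\{-M,0,M\}$, and every product is zero. Replacing the products by zero leaves gives a bounded sum with value $\mathbf y$. By statement 2, the position is won.

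*Suppose that $\mathcal O\subseteq\{\times,\div\}$.* Encode $\theta\in T$ by the float $2^{E\theta}$. Multiplication and division now act as addition and subtraction on $T$. The out-of-range results $2^{2E}$ and $2^{-2E}$ round to $\infty$ and $0$, respectively, the latter because $2^{-2E}<\eta/2$.

A product or quotient with an operand in $\{0,\pm\infty,\mathrm{NaN}\}$ again lies in this set, and no label does. So every fitting expression gives a bounded sum with value $\mathbf y$. Conversely, a won position gives a fitting expression, using the replacement above with $\div$ in place of $-$ if $\times\notin\mathcal O$.

Together with Lemma 1, this proves EXPTIME-hardness. Finally, by the time hierarchy theorem (Hartmanis and Stearns, 1965), some language is decidable in time $2^{O(N)}$ but not in time $O(2^N)$. Our polynomial-time reduction maps its inputs to instances with $n\le KN$, for a constant $K$. Solving SR-Dec in time $O(2^{n/K})$ would decide that language in time $O(2^N)$. We may therefore take $\rho=1/K$. ∎

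The closure algorithm works for any fixed finite set of functions on $\mathbb F$, with or without constants, so no such set makes SR harder than EXPTIME. The lower bound also applies to finding an optimal model, represented as a directed acyclic graph, and to approximating the optimal loss within any factor. Either would decide whether the optimal loss is zero.

Virgolin and Pissis neutralize constants with an all-zero observation. That argument relies on associativity, since it collects all constants into one term. We use mirrored observations instead.

**Corollary 1.** *For non-empty $\mathcal O\subseteq\{+,-\}$, Theorem 1 remains true when $\mathcal P$ also contains $\mathfrak R$.*

*Proof.* The upper bound was just noted. For the lower bound, give each coordinate two observations, which encode $\theta$ by $\theta M$ and $-\theta M$, respectively. A won position gives a fitting expression as before.

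In a fitting expression, all nodes are finite. We claim that, on a pair of observations, each node has the value $(M,-M)$, $(-M,M)$, or $(\lambda,\lambda)$ for a finite float $\lambda$. We read these as $1$, $-1$ and $0$. Variables and constants have these forms, and negation preserves them. For addition, there are three cases:

- Two pairs of the third form give a pair of that form.
- Two pairs of the first two forms either cancel or overflow.
- Consider $(M,-M)\oplus(\lambda,\lambda)$; the case of $(-M,M)$ is symmetric. If $|\lambda|\ge2^{E-p}$, one entry overflows. Otherwise $|\lambda|$ is less than half the spacing of the floats next to $M$, and the result is $(M,-M)$.

This proves the claim and shows that the reading respects both operations. The expression is thus read as a bounded sum with value $\mathbf y$, whose constants become zero leaves. Lemma 2 applies. ∎

By the result of Hwang et al. (2025), this corollary does not extend to sets that contain both $+$ and $\times$. Next, we use the cost in Lemma 2 to bound the size of fitting models.

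**Corollary 2.** *In each setting of Theorem 1 and Corollary 1, there are data sets with arbitrarily large $n$ and $d\le16n$ that can be fitted, but only by trees with $2^{2^{\Omega(n)}}$ nodes and by directed acyclic graphs with $2^{\Omega(n)}$ nodes. Both bounds are tight up to the constant in the exponent.*

*Proof.* Apply the construction of Lemma 1 to a deterministic machine that runs through all values of an $N$-bit counter and then accepts. The game has size $O(N)$, and its only play has at least $2^N$ moves. By (1), each move multiplies the cost by at least $4$, so $c(q_0,w_0)\ge4^{2^N}$.

The reductions above turn a fitting tree into a bounded sum without adding operations. By Lemma 2, such a tree has at least $4^{2^N}$ operations, while $n=O(N)$. A graph with $k$ operations unfolds into a tree with fewer than $2^k$ operations, which gives the second bound.

Conversely, whenever the data can be fitted, the closure algorithm gives a fitting graph with at most $|\mathbb F|^n$ nodes. Unfolding it gives a tree with $2^{2^{O(n)}}$ nodes. ∎

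### Hardness from rounding alone

Data near the ends of the exponent range can be avoided by rescaling. Our last result shows that this does not bring the problem back into NP, unless NP = PSPACE.

**Theorem 2.** *Fix a format and let $\mathcal P=\{+,x_1,\dots,x_d\}$. On instances in which some observation has only positive features, SR-Dec is PSPACE-complete. Hardness holds with $\epsilon=0$ and all data in $[-1,1]$. Hardness also holds if the exponent range is unbounded, so that neither overflow nor underflow occurs.*

*Proof.* We first show membership. Give each leaf rank $0$. An internal node has the larger rank of its children if their ranks differ, and their common rank plus one otherwise. On the positive observation, a subtree of rank $k$ has value at least $2^k\eta$, by induction and the monotonicity of rounding. An expression with finite outputs therefore has rank at most $\log_2(M/\eta)$, a constant.

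A tree of rank $k$ can be evaluated with $k+1$ registers by evaluating the child of larger rank first (Ershov, 1958). A nondeterministic machine can thus keep a constant number of vectors in $\mathbb F^n$, guess a sequence of loads and additions, and test the loss. Since NPSPACE = PSPACE (Savitch, 1970), membership follows.

For hardness, take a deterministic polynomial-space machine that moves its head in every transition and erases its tape before accepting. The construction of Lemma 1 gives a game in which each clause has a single distinct move, and that move changes the state. The machine accepts exactly when one specified position is reachable from the initial one.

Represent a position by the indicator vector of its state, followed by its word. A clause flips three of these bits from prescribed old values: the bits of the two states and one bit of the word. It applies exactly when all three have their old values.

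Put $\tau=2^{-p}$. The floats next to $1$ are $1-\tau$ and $1+2\tau$. The numbers $3\tau/2$ and $3\tau/4$ are floats, and

$$\begin{aligned}
(1-\tau)\oplus\tfrac32\tau&=1, & 1\oplus(-\tfrac34\tau)&=1-\tau, & 1\oplus\tfrac34\tau&=1,\\
1\oplus\tfrac32\tau&=1+2\tau, & (1+2\tau)\oplus(-\tfrac34\tau)&=1+2\tau.
\end{aligned}\tag{6}$$

As is customary for safe Petri nets, we store each bit together with its complement. For each bit $j$ and each of its two values $\beta$, create an observation $(j,\beta)$. The *code* of a position has entry $1$ at $(j,\beta)$ if bit $j$ equals $\beta$, and entry $1-\tau$ otherwise.

The feature $x_1$ is the code of the initial position, and the labels are the code of the accepting position. Each clause has one further feature. For each bit $j$ that the clause flips, this feature is $3\tau/2$ at the observation of the new value and $-3\tau/4$ at the observation of the old value. It is zero at the other observations $(j,\beta)$.

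Finally, add two control observations, both with $x_1=1$ and label $1$. All other features are $0$ in the first and $3\tau/4$ in the second. The second is the required positive observation.

If the machine accepts, start with $x_1$ and add the features of the successive clauses one at a time. By the first line of (6), the result fits.

Conversely, suppose that $f$ fits. The first control observation forces exactly one occurrence of $x_1$. On the second, the values along the path from that leaf to the root start at $1$ and never decrease. A subtree attached to this path with two or more leaves would have value at least $3\tau/2$, and by (6) it would raise the value above the label. So $f$ adds clause features to $x_1$ one at a time.

As long as the clauses apply, the running sum is the code of the current position. At the first clause that does not apply, some bit already has its new value. The corresponding entry then rises from $1$ to $1+2\tau$. Every later summand is at least $-3\tau/4$, so by (6) and monotonicity the entry stays at least $1+2\tau$, above its label. Hence all clauses apply, and the machine accepts.

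The hardness argument uses neither end of the exponent range. ∎

## 5 Conclusion

We have shown that SR with the primitives of Virgolin and Pissis, evaluated in a fixed binary floating-point format and with no size limit, is EXPTIME-complete. Its time complexity is $2^{\Theta(n)}$ up to polynomial factors. The bound is unconditional, survives the addition of constants, and holds without constants for every non-empty set of the four arithmetic operations. For addition without constants, rounding alone gives PSPACE-hardness.

One gap remains for addition without constants. On data in $[-1,1]$ with no positive observation, we do not know whether the problem lies in PSPACE or is EXPTIME-hard.

## References

- L. Alcock et al. Arithmetic expression construction. arXiv:2011.11767, 2020.
- A. Bulatov, M. Kozik, P. Mayr, and M. Steindl. The subpower membership problem for semigroups. *International Journal of Algebra and Computation*, 26(7):1435–1451, 2016.
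- A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.
- S. A. Cook. Characterizations of pushdown machines in terms of time-bounded computers. *Journal of the ACM*, 18(1):4–18, 1971.
- A. P. Ershov. On programming of arithmetic operations. *Communications of the ACM*, 1(8):3–6, 1958.
- J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Transactions of the AMS*, 117:285–306, 1965.
- G. Hwang, W. Lee, Y. Park, S. Park, and F. Saad. Floating-point neural networks are provably robust universal approximators. In *CAV*, 2025. arXiv:2506.16065.
- M.-Y. Kao and J. Wang. Linear-time approximation algorithms for computing numerical summation with provably small errors. *SIAM Journal on Computing*, 29(5):1568–1576, 2000.
- J. R. Koza. Genetic programming as a means for programming computers by natural selection. *Statistics and Computing*, 4(2):87–112, 1994.
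- M. Kozik. A finite set of functions with an EXPTIME-complete composition problem. *Theoretical Computer Science*, 407:330–341, 2008.
- F. Mazowiecki and M. Pilipczuk. Reachability for bounded branching VASS. In *CONCUR*, 2019. arXiv:1904.10226.
- C. H. Papadimitriou. On the complexity of integer programming. *Journal of the ACM*, 28(4):765–768, 1981.
- W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.
- J. Song, Q. Lu, B. Tian, J. Zhang, J. Luo, and Z. Wang. Prove symbolic regression is NP-hard by symbol graph. arXiv:2404.13820, 2024.
- M. Virgolin and S. P. Pissis. Symbolic regression is NP-hard. *Transactions on Machine Learning Research*, 2022. arXiv:2207.01018.
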